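# What Collaborative Filtering can explain in a Gene Regulatory Network: sharp bounds from bi-fan motifs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The NetREX-CF method reconstructs a Gene Regulatory Network (GRN) with the help of a Collaborative Filtering (CF) model. This model fits a binary network, in weighted least squares, by dot products of vectors of length at most one. We ask which networks can be fitted in this way, and answer the question for all sizes, densities and degree sequences.

Let $\kappa\in(0,1]$ be a degree-normalized count of bi-fan motifs. With unit weights and unrestricted hidden dimension, we prove that the fraction $\rho$ of the squared loss that CF can remove satisfies $\kappa\le\rho\le\frac32(\kappa/2)^{1/3}$. Both bounds are asymptotically attained, including their constants. The lower bound is achieved by an explicit score that needs no training. The network also contains disjoint gene modules that describe its edges with precision and recall $\Omega(\rho^3)$.

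We then consider nearly perfect fits. If edges have weights in $[1,w]$ and non-edges have weight one, every CF solution can be rounded to disjoint modules while multiplying its loss by $O(w^{3/5})$. With unrestricted hidden dimension, this order is optimal.

## 1 Introduction

A GRN records which transcription factors (TFs) regulate which genes. Experiments reveal only part of it. Wang et al. [1] proposed NetREX-CF, which combines a model of gene expression with a version of the CF model of Hu, Koren and Volinsky [2]. Every gene and every TF receives a feature vector in the unit ball, and the reported scores are averages of dot products of these vectors. Whatever the expression data, the output therefore lies in the unit ball of the max-norm, also called the $\gamma_2$ norm [3]. Recovery guarantees for this norm assume that the truth lies in or near such a ball [4]. This leaves a basic question: *what must the wiring of a network look like for the CF model to explain any of it, or nearly all of it?*

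Exact fits are well studied. Livshits [5] showed that the binary matrices with $\gamma_2\le1$ are the disjoint unions of complete bipartite blocks. Balla, Hambardzumyan and Tomon [6] proved that a matrix with no four-cycles and degeneracy $d$ has $\gamma_2=\Theta(\sqrt d)$. Goh and Hatami [7] found disjoint all-one blocks covering a $2^{-2^{O(\gamma)}}$ fraction of the ones of any binary matrix with $\gamma_2\le\gamma$, and decompositions of such matrices are developed in [8]. These results require the binary matrix itself to have small norm. Wu [9] treats mean-square approximants, but measures the error against all pairs of vertices, a scale at which a sparse network vanishes. Finally, $\gamma_2$ can be bounded from below by Hölder's inequality and the number of four-cycles [10, 11]. That number can be dominated by a few hubs, which are typical of GRNs.

In this work we show that the answer is governed by the bi-fan, the motif in which two TFs regulate the same two genes [12]. A suitably normalized count of bi-fans bounds the best CF fit from both sides, with optimal constants. The upper bound extends the Hölder argument to arbitrary degrees and to fits that capture only a small part of the network. It contains the lower bound of [6] as a special case. Our lower bound uses a variant of the length-three path score of Kovács et al. [13], and compares that score with optimal CF on every network.

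We also show that a successful fit implies the presence of modules. Related decompositions are known for graphs with many triangles, where they preserve triangles [14] or the mass of the normalized adjacency matrix [15]. Ours preserves edges, and its hypothesis is the success of the CF model. For nearly perfect fits, we view CF as a relaxation of bipartite correlation clustering [16] and determine its gap to be $\Theta(w^{3/5})$. The linear programming relaxation for such weights loses only a logarithmic factor [17], so this result describes the CF objective and is not a better clustering algorithm.

## 2 CF and the Bi-fan Coefficient - Overview

Let $B\in\{0,1\}^{n\times m}$ be a network of $n$ genes and $m$ TFs with $e\ge1$ edges. Gene $i$ has degree $d_i$ and TF $j$ has degree $t_j$. We delete isolated vertices. The CF model of [1] is

$$\min_{M\in\Gamma}\ L(M):=\sum_{i,j}C_{ij}(B_{ij}-M_{ij})^2,\qquad \Gamma:=\{(x_i^Ty_j)_{ij}:\ \|x_i\|,\|y_j\|\le1\}. \tag{1}$$

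Throughout, $C_{ij}=1$ on non-edges and $1\le C_{ij}\le w$ on edges. This covers the choice $C_{ij}=1+60\sum_kP^k_{ij}$ made in [1], for nonnegative priors $P^k$. The case $w=1$ is called *unit weights*.

The dimension $h$ of the features is unrestricted in (1), and $h=\min(n,m)$ already gives all of $\Gamma$. Statements about every $M\in\Gamma$ apply to every $h$ and every optimizer. The set $\Gamma$ is convex, and $\gamma_2(M)\le\gamma$ means $M/\gamma\in\Gamma$. We define the *gain* per edge and its optimum by

$$g(M):=\frac{L(0)-L(M)}{e},\qquad \rho:=\max_{M\in\Gamma}g(M).$$

For unit weights, $\rho$ is the fraction of the loss that CF can remove. The *bi-fan coefficient* is

$$\kappa:=\frac1e\sum_{i,i',j,j'}\frac{B_{ij}B_{ij'}B_{i'j}B_{i'j'}}{\sqrt{d_id_{i'}t_jt_{j'}}}. \tag{2}$$

Indices may coincide. By Cauchy–Schwarz, the terms of the sum with $i=i'$ total at most $\sum_{i,j}B_{ij}/t_j=m$, and those with $j=j'$ total at most $n$. So all but $(n+m)/e$ of $\kappa$ comes from proper bi-fans.

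A binary matrix $Z$ is *modular* if its support is a union of rectangles that share no gene and no TF. The rectangles are its *modules*, and $|Z|$ is its number of ones. Assigning one basis vector to each module shows that $Z\in\Gamma$.

We write $u\lesssim v$ if $u\le Kv$ for an absolute constant $K$. We use $\langle\cdot,\cdot\rangle$ for the Frobenius inner product and $\|\cdot\|_4$ for the Schatten 4-norm.

## 3 Results

**Bi-fans control the fit.** Define the *path score*

$$M^{\rm path}_{ij}:=\sum_{i',j'}\frac{B_{ij'}B_{i'j'}B_{i'j}}{\sqrt{\max(d_i,d_{i'})\,d_{i'}\,t_j\,t_{j'}}}. \tag{3}$$

**Theorem 1.** *For every network, $M^{\rm path}\in\Gamma$ and*

$$\kappa\ \le\ g(M^{\rm path})\ \le\ \rho\ \le\ \tfrac32\left(w^4\kappa/2\right)^{1/3}.$$

*For unit weights and every $p\in(0,1]$, there are networks along which $\kappa$ and $\rho$ both tend to $p$. For every fixed $w\ge1$, there are networks with all edge weights $w$ along which $\kappa\to0$ and the ratio of $\rho$ to the upper bound tends to one.*

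For unit weights, the untrained score (3) thus has gain at least $\frac{16}{27}\rho^3$. Taking $B$ to be the true network, the upper bound limits the least-squares accuracy of every possible output of NetREX-CF.

The same coefficient governs the prediction of edges that are missing at random.

**Corollary 1.** *Assign each edge of $B$, independently and with equal probabilities, to an observed network $B^o$ or a hidden network $B^h$. Let $\hat M$ minimize $\|B^o-M\|_F^2$ over $\Gamma$. Then*

$$\frac\kappa4-O\left(\sqrt{\frac{n+m}{e}}\right)\ \le\ \frac{\mathbb E\left[\|B^h\|_F^2-\|B^h-\hat M\|_F^2\right]}{e}\ \le\ \frac32\left(\frac\kappa2\right)^{1/3}.$$

When the average degree tends to infinity, CF therefore removes a nonvanishing fraction of the hidden loss if and only if $\kappa$ stays bounded away from zero.

**A weak fit implies modules.**

**Theorem 2.** *If $\gamma_2(M)\le\gamma$ and $g(M)>0$, there is a modular matrix $Z$ with*

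$$\frac{\langle B,Z\rangle}{e+|Z|}\ \gtrsim\ \frac{g(M)^3}{w^4\gamma^2}.$$

*The exponent of $\gamma$ is optimal, already for unit weights and $M=B$.*

The left side is a lower bound for both the recall $\langle B,Z\rangle/e$ and the precision $\langle B,Z\rangle/|Z|$. Conversely, if $Z$ has precision $p$ and recall $f$, then $g(pZ)\ge pf$. For fixed $w$, three quantities are thus polynomially equivalent: the CF gain, the bi-fan coefficient, and the quality of the best modular description.

The case $M=B$ shows that a binary matrix with $\gamma_2\le\gamma$ has disjoint blocks of overall density $\Omega(\gamma^{-2})$ that cover an $\Omega(\gamma^{-2})$ fraction of its ones. This is a polynomial counterpart of [7], with dense blocks in place of all-one blocks.

**A nearly perfect fit is nearly modular.**

**Theorem 3.** *From the features of any $M\in\Gamma$, one can compute in polynomial time a modular $Z$ with $L(Z)\lesssim w^{3/5}L(M)$. For every $w\ge1$, there is a non-modular network with all edge weights $w$ on which every modular $Z$ has $L(Z)\gtrsim w^{3/5}\min_\Gamma L$.*

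For unit weights this is a linear stability version of Livshits' theorem. The Frobenius distance from a binary matrix to $\Gamma$ equals its distance to the modular matrices, up to an absolute constant factor.

## 4 Method Details

We first prove the inequalities of Theorem 1, then Corollary 1, and then the inequality of Theorem 2. Supplementary Material A states the standard tools. Supplementary Material B proves the rounding bound, and Supplementary Material C gives all the extremal networks.

Put $\Phi_A(M):=2\langle A,M\rangle-\|M\|_F^2$. Expanding (1) gives

$$e\,g(M)\ge\Phi_B(M)\quad\text{if all }M_{ij}\in[0,1], \tag{4}$$

$$e\,g(M)\le w^2\,\Phi_A(M/w)\quad\text{for all }M,\text{ where }A_{ij}=C_{ij}B_{ij}/w. \tag{5}$$

In (5) we have $0\le A\le B$ entrywise. Let $D=\operatorname{diag}(d_i)$ and $T=\operatorname{diag}(t_j)$, so that $\kappa e=\|D^{-1/4}BT^{-1/4}\|_4^4$.

### 4.1 The Path Score

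Let $N=D^{-1/2}BT^{-1/2}$. Cauchy–Schwarz over the edges gives $|u^TNv|\le\|u\|\|v\|$, so $N$ has operator norm at most one. Define

$$H_{ii'}=(d_id_{i'})^{-1/4}\sum_j\frac{B_{ij}B_{i'j}}{\sqrt{t_j}},\qquad \phi_{ii'}=\min\left\{1,\sqrt{d_i/d_{i'}}\right\}.$$

The matrix $H$ is symmetric and $\|H\|_F^2=\kappa e$. Take features indexed by genes:

$$x_i(i')=\phi_{ii'}(d_id_{i'})^{-1/4}H_{ii'},\qquad y_j(i')=B_{i'j}/\sqrt{t_j}.$$

Then $x_i^Ty_j=M^{\rm path}_{ij}$ and $\|y_j\|=1$. Without the factors $\phi_{ii'}\le1$, the vector $x_i$ would be the image under $N$ of the unit vector $(B_{ij}/\sqrt{d_i})_j$. Hence $\|x_i\|\le1$. So $M^{\rm path}\in\Gamma$, and its entries lie in $[0,1]$.

Substitution gives $\langle B,M^{\rm path}\rangle=\sum\phi_{ii'}H_{ii'}^2$. It also gives $M^{\rm path}=H'N$, where $H'_{ii'}=\phi_{ii'}(d_{i'}/d_i)^{1/4}H_{ii'}$. Since $\|H'N\|_F\le\|H'\|_F$,

$$\Phi_B(M^{\rm path})\ge\sum_{i,i'}\left(2\phi_{ii'}-\phi_{ii'}^2\sqrt{d_{i'}/d_i}\right)H_{ii'}^2 .$$

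Suppose $z=\sqrt{d_{i'}/d_i}\le1$. The coefficient of $(i,i')$ is $2-z$ and that of $(i',i)$ is $z$. By symmetry of $H$, the sum equals $\|H\|_F^2=\kappa e$. Now (4) gives $g(M^{\rm path})\ge\kappa$. $\square$

### 4.2 The Upper Bound

**Lemma 1.** *If $0\le A\le B$ entrywise and $\gamma_2(M)\le\gamma$, then*

$$\langle A,M\rangle^4\le\kappa\,e^3\gamma^2\|M\|_F^2\qquad\text{and}\qquad\Phi_A(M)\le\tfrac32(\gamma^2\kappa/2)^{1/3}e.$$

*Proof.* We may assume $A\ne0$. Write $M=XY^T$, where all rows of $X$ and $Y$ have squared norm at most $\gamma$. Let $U\Sigma V^T$ be a singular value decomposition of $D^{-1/4}AT^{-1/4}$, retaining only positive singular values. The fourth power of the Schatten 4-norm is a polynomial in the entries with nonnegative coefficients, so $\operatorname{tr}\Sigma^4\le\kappa e$. Consider

$$f(z)=\operatorname{tr}\left(V\Sigma^{2-2z}U^TD^{z/2}MT^{z/2}\right).$$

This function is entire and bounded on $0\le\operatorname{Re}z\le1$, and $f(1/2)=\langle A,M\rangle$.

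Imaginary powers of positive diagonal matrices are unitary. On $\operatorname{Re}z=0$, Cauchy–Schwarz therefore gives $|f|\le(\kappa e)^{1/2}\|M\|_F$. On $\operatorname{Re}z=1$, the factor $V\Sigma^{2-2z}U^T$ is a contraction, so

$$|f|\le\|D^{1/2}X\|_F\|T^{1/2}Y\|_F\le\gamma e.$$

The three-lines theorem proves the first claim. With $s=\langle A,M\rangle/e$, it follows that $\Phi_A(M)/e\le2s-s^4/(\gamma^2\kappa)$. The right side is largest at $s^3=\gamma^2\kappa/2$, which proves the second claim. $\square$

Applying Lemma 1 to (5) with $\gamma=1/w$ proves the upper bound of Theorem 1.

Taking $A=M=B$ gives $\gamma_2(B)\ge\kappa^{-1/2}$. If $B$ has no four-cycles, this yields $\gamma_2(B)^2\ge e/(n+m)$. Passing to a subnetwork of minimum degree $d$ recovers the lower bound of [6] in the form $\sqrt{d/2}$.

*Proof of Corollary 1.* The middle term is $\mathbb E\,\Phi_{B^h}(\hat M)/e$, so the upper bound follows from Lemma 1. For the lower bound, put $\Xi=B^o-B/2$. Optimality of $\hat M$ gives

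$$\Phi_{B^h}(\hat M)=\Phi_{B^o}(\hat M)-4\langle\Xi,\hat M\rangle\ge\Phi_{B^o}(M^{\rm path}/2)-4\max_{M\in\Gamma}\langle\Xi,M\rangle.$$

The first term on the right has mean $\Phi_B(M^{\rm path})/4\ge\kappa e/4$. For sign vectors $u,v$, the number $u^T\Xi v$ is a sum of $e$ independent uniform variables $\pm\frac12$. By Hoeffding's bound, its maximum over the $2^{n+m}$ choices has mean $O(\sqrt{e(n+m)})$. Grothendieck's inequality transfers this estimate to $\Gamma$. $\square$

### 4.3 Extracting Modules

Put gene $i$ in class $a$ if $2^{a-1}<d_i\le2^a$, and TF $j$ in class $b$ if $2^{b-1}<t_j\le2^b$. The subscript $ab$ denotes the corresponding submatrix. We count only the bi-fans that stay within one pair of classes:

$$\kappa_0:=\frac1e\sum_{a,b}2^{-a-b}\|B_{ab}\|_4^4 .$$

The next lemma shows that these suffice, with no dependence on the number of classes.

**Lemma 2.** *Under the assumptions of Lemma 1, $\Phi_A(M)\lesssim(\gamma^2\kappa_0)^{1/3}e$.*

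*Proof.* We need two scalar inequalities. First, for $\sigma,\mu\ge0$ and $P>0$,

$$2\sigma\mu-\mu^2\le\sigma^4/P+2P\min\{1,(\mu^2/P)^{2/3}\}. \tag{6}$$

By scaling we may take $P=1$. The left side is then at most $\sigma^2\le\sigma^4+\frac14$, and also at most $2\sigma\mu\le\sigma^4+2\mu^{4/3}$.

Second, for finitely supported nonnegative sequences,

$$\sum_{a,b}2^{a+b}\min\{1,(\xi_a\zeta_b)^{4/3}\}\lesssim\sum_a4^a\xi_a^2+\sum_b4^b\zeta_b^2. \tag{7}$$

To see this, let $I_\ell=\{a:2^{\ell-1}<\xi_a\le2^\ell\}$ and $u_\ell=2^\ell\sum_{a\in I_\ell}2^a$ for $\ell\in\mathbb Z$. If $a^*=\max I_\ell$, then $u_\ell\le4\cdot2^{a^*}\xi_{a^*}$. Hence $\sum u_\ell^2\le16\sum4^a\xi_a^2$. Define $v_\ell$ from $\zeta$ in the same way. The left side of (7) is at most

$$\sum_{\ell,\ell'}u_\ell v_{\ell'}\min\{2^{-(\ell+\ell')},2^{(\ell+\ell')/3}\}.$$

The last factor is summable as a function of $\ell+\ell'$, so $2u_\ell v_{\ell'}\le u_\ell^2+v_{\ell'}^2$ proves (7).

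Now write $M=XY^T$ as before, so that $M_{ab}=X_aY_b^T$. Let $s_k$ denote the $k$th singular value. Von Neumann's inequality gives

$$\Phi_A(M)\le\sum_{a,b,k}\left[2s_k(A_{ab})s_k(M_{ab})-s_k(M_{ab})^2\right].$$

Fix $\tau>0$ and apply (6) with $P=\tau^22^{a+b}$. The terms $\sigma^4/P$ total at most $\kappa_0e/\tau^2$. For the other terms, use

$$s_{2k}(M_{ab})\le s_{2k-1}(M_{ab})\le s_k(X_a)s_k(Y_b).$$

For each $k$, apply (7) with $\xi_a=s_k(X_a)/\sqrt{\tau2^a}$ and $\zeta_b=s_k(Y_b)/\sqrt{\tau2^b}$. These terms then total

$$\lesssim\tau\Big(\sum_a2^a\|X_a\|_F^2+\sum_b2^b\|Y_b\|_F^2\Big)\le4\tau\gamma e.$$

Choosing $\tau^3=\kappa_0/\gamma$ completes the proof. $\square$

**Lemma 3.** *Some modular $Z$ satisfies $\langle B,Z\rangle\ge\frac{\kappa_0}5(e+|Z|)$.*

*Proof.* We use correlated sampling in the manner of [18]. Each edge $(i',j')$ of $B_{ab}$ has an independent exponential clock of rate $2^{-a-b}$. It *invites* the class-$a$ genes adjacent to $j'$ and the class-$b$ TFs adjacent to $i'$. Each vertex joins the inviting edge whose clock rings first, provided that it rings by time 1. Vertices that join the same edge form a module.

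The total rate of edges inviting a class-$a$ gene $i$ is at most $d_i2^{-a}\le1$, because a class-$b$ neighbor of $i$ lies on at most $2^b$ edges. The same bound holds for TFs. For $i$ in class $a$ and $j$ in class $b$, the total rate of edges inviting both is

$$K_{ij}=2^{-a-b}(B_{ab}B_{ab}^TB_{ab})_{ij}.$$

Let $\lambda\le2$ be the total rate of edges inviting at least one of them. Then

$$\Pr[Z_{ij}=1]=K_{ij}\int_0^1\exp(-\lambda s)\,ds\in\left[\tfrac25K_{ij},\,K_{ij}\right].$$

We have $\langle B,K\rangle=\kappa_0e$. An edge of $B_{ab}$ invites at most $2^{a+b}$ pairs, so $\sum K_{ij}\le e$. Thus $\mathbb E\langle B,Z\rangle\ge\frac25\kappa_0e$ and $\mathbb E|Z|\le e$. The claimed inequality holds in expectation, and hence for some outcome. $\square$

Lemma 2 and (5) give $g(M)\lesssim(w^4\gamma^2\kappa_0)^{1/3}$. Together with Lemma 3, this proves the inequality of Theorem 2.

## 5 Conclusions

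For bounded weights and unrestricted dimension, the CF component of NetREX-CF explains a nonvanishing part of a network exactly when the bi-fan coefficient is nonvanishing. This coefficient can be computed before any model is trained. Whenever CF succeeds in this sense, a path score and a family of disjoint modules also succeed, up to polynomial factors.

The results concern the squared loss that the model optimizes. They do not bound the ranking measure used for evaluation in [1], and Corollary 1 does not cover TFs for which all data are missing. For large $w$, the upper bound of Theorem 1 is informative only when $\kappa$ is small. One exponent remains undetermined: for $\gamma=w=1$, the best power of $g(M)$ in Theorem 2 lies between 2 and 3.

# Supplementary Materials

## A Preliminaries

We use the following classical results.

1. *Three-lines theorem.* Let $f$ be entire and bounded on the strip $0\le\operatorname{Re}z\le1$. If $|f|\le K_0$ and $|f|\le K_1$ on its two boundary lines, then $|f(1/2)|^2\le K_0K_1$.
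2. *Singular values (von Neumann; Fan).* $\langle A,M\rangle\le\sum_ks_k(A)s_k(M)$ and $s_{2k-1}(XY^T)\le s_k(X)s_k(Y)$.
3. *Grothendieck's inequality.* $\max_{M\in\Gamma}\langle\Xi,M\rangle\le2\max u^T\Xi v$, where $u,v$ range over sign vectors.
4. *Hardy–Littlewood inequality.* Let $\nu$ be a finite measure on $\mathbb R$ and $\lambda>0$. The set of $r$ such that $\nu([r-\theta,r+\theta])>2\lambda\theta$ for some $\theta>0$ has Lebesgue measure at most $3\nu(\mathbb R)/\lambda$.
5. *Erdős–Sachs theorem.* For every $d\ge3$ there are $d$-regular graphs of arbitrarily large girth. By passing to a double cover, they can be taken bipartite.

## B The Rounding Algorithm and its Analysis

### B.1 The Algorithm

Extend all features to unit vectors, using one new coordinate for genes and another for TFs. This preserves $M$. If $\ell_{ij}$ is the distance between the extended vectors, then $M_{ij}=1-\ell_{ij}^2/2$. The loss $\lambda_{ij}$ of a gene–TF pair is $C_{ij}\ell_{ij}^4/4$ for an edge and $(1-\ell_{ij}^2/2)^2$ for a non-edge.

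Let $V$ be the set of vertices not yet assigned to modules. For a ball in $V$, let $\mathrm{cut}$ be the total weight of edges within $V$ that have exactly one end in the ball. Let $W$ be the total loss of pairs within $V$ that have at least one end in it.

**Lemma 4.** *Every $u\in V$ is the center of a closed ball of radius at most $1/2$ with $\mathrm{cut}\lesssim w^{3/5}W$.*

The algorithm picks any $u\in V$ and finds such a ball among the at most $n+m$ candidates. It makes that ball a module, removes it from $V$, and repeats. This is region growing [19], with a choice of radius that avoids the usual logarithmic loss.

A non-edge inside a ball has $\ell_{ij}\le1$, so $\lambda_{ij}\ge1/4$. Each pair is counted in $W$ in only one step. Hence

$$L(Z)\le\sum_{\rm steps}(\mathrm{cut}+4W)\lesssim w^{3/5}L(M),$$

which is the first part of Theorem 3.

### B.2 Proof of Lemma 4

Define the *position* of a vertex as ten times its distance from $u$. The *span* of a pair is the absolute difference of its two positions. Write $\mathrm{cut}(r)$ and $W(r)$ for the ball of positions at most $r$. The function $W$ is bounded and nondecreasing. An edge of span $\sigma>0$ has $C_{ij}\lesssim\lambda_{ij}/\sigma^4$. Consequently,

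$$\text{the edges of span at least }\theta\text{ that are cut at }r\text{ have total weight}\lesssim W(r)/\theta^4. \tag{8}$$

**Step 1: a light interval.** Among the position intervals $[0,1]$, $[2,3]$ and $[4,5]$, mark one with the most genes and one with the most TFs. Choose an unmarked interval $I$, and translate the positions so that $I=[0,1]$. Suppose it contains $a$ genes and $b$ TFs.

If $ab=0$, every edge cut at $1/2$ has span at least $1/2$, and (8) finishes the proof. Otherwise, let $\alpha(r)$ and $\beta(r)$ be the fractions of these genes and TFs that lie in $[0,r]$, and put $\mu=(\alpha+\beta)/2$.

A pair with ends in two different intervals has $1/10\le\ell_{ij}\le1$. Its loss is therefore $\gtrsim1$, whether or not it is an edge. Each gene in $I$ belongs to at least $b$ such pairs, and each TF in $I$ to at least $a$. Thus

$$W(r)\gtrsim ab\,\mu(r)\qquad(0\le r\le1). \tag{9}$$

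Suppose that $\mu(1/2)\le1/w$, and cut at $r=1/4$. The cut edges of span less than $1/4$ have total weight at most

$$w\,ab\left[\alpha(\tfrac14)\beta(\tfrac12)+\beta(\tfrac14)\alpha(\tfrac12)\right]\le4ab\,\mu(\tfrac14).$$

Then (8) and (9) finish the proof. From now on we assume $\mu(1/2)>1/w$.

**Step 2: a subinterval with few pairs.** Let $r_k=\frac12+2^{-k-1}$, so that $\mu(r_0)=1$. Take the least $k\ge1$ with $\mu(r_k)>2^{-7k}$, which exists because $\mu(1/2)>0$. The interval $J=[r_k,r_{k-1}]$ has length $\Delta=2^{-k-1}$, and

$$1/w<\mu(r_{k-1})\le(4\Delta)^7.$$

Put $W_0=W(r_k)$. By (9), $W_0\gtrsim ab\Delta^7>0$. If $J$ contains $a'$ genes and $b'$ TFs, we obtain

$$\Delta^{-4}\lesssim w^{4/7}\le w^{3/5},\qquad a'b'\le ab\,\mu(r_{k-1})^2\lesssim\Delta^7W_0. \tag{10}$$

**Step 3: good radii.** Let $G$ be the set of $r$ in the middle half of $J$ with the following property: for every $\theta>0$, the interval $[r-\theta,r+\theta]$ contains at most $48\theta a'/\Delta$ genes of $J$ and at most $48\theta b'/\Delta$ TFs of $J$. By the Hardy–Littlewood inequality, each of the two conditions excludes measure at most $\Delta/8$. Hence $|G|\ge\Delta/4$.

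Choose $r_k=z_0\le z_1\le\cdots$ so that $G_p=G\cap(z_{p-1},z_p]$ has measure $2^{-p}|G|$. Since $W$ is bounded, there is a least $p\ge1$ with $W(z_p)\le2^pW_0$. By minimality,

$$W(r)\ge2^{p-1}W_0\qquad\text{for all }r\in G_p. \tag{11}$$

**Step 4: a random cut.** Take $r$ uniformly from $G_p$. By (8) and (10), the cut edges of span at least $\Delta/4$ have weight $\lesssim w^{3/5}W(r)$ for every $r$. All other cut edges have both ends in $J$. Split them at the span

$$\theta=w^{-1/5}(2^p/\Delta)^{1/3}.$$

By the definition of $G$ and (10), those of span at most $\theta$ have weight

$$\lesssim w\theta^2a'b'/\Delta^2\lesssim w^{3/5}2^pW_0.$$

An edge of span $\sigma>\theta$ is cut with probability at most $\sigma/|G_p|$, and only if its loss is counted in $W(z_p)$. Its weight is $\lesssim\lambda_{ij}/\sigma^4$. The expected cut weight of these edges is therefore

$$\lesssim\frac{W(z_p)}{\theta^3|G_p|}\lesssim\frac{4^pW_0}{\theta^3\Delta}=w^{3/5}2^pW_0.$$

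By (11), some $r\in G_p$ has $\mathrm{cut}(r)\lesssim w^{3/5}W(r)$. $\square$

## C Extremal Networks

### C.1 The lower bound of Theorem 1

Fix $p\in(0,1]$ and a prime $r$. Choose $F\subseteq\mathbb F_r$ of size $\lceil pr\rceil$, and let

$$S=\{(x,y,xy+\varepsilon):x,y\in\mathbb F_r,\ \varepsilon\in F\}.$$

Define the network $R$ on two copies of $\mathbb F_r^3$ by $R_{uv}=1$ if and only if $u-v\in S$. It is regular, with degree $d=|F|r^2$ and density $p_r=|F|/r$.

Its singular values are the moduli of the character sums over $S$. For a nontrivial character, the sum over $x,y$ has modulus $0$ or $r$. Hence $R=p_r\mathbf J+R'$, where $\mathbf J$ is the all-one matrix and $R'$ has operator norm at most $d/r$. Since $\kappa(R)=\sum_ks_k(R)^4/(r^3d^3)$ and $\sum_ks_k(R)^2=r^3d$,

$$p_r\le\kappa(R)\le p_r+r^{-2}. \tag{12}$$

Every $M\in\Gamma$ has trace norm at most $r^3$, so

$$\Phi_R(M)\le\|p_r\mathbf J\|_F^2+2\langle R',M\rangle\le(p_r+2/r)e.$$

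For unit weights, $\kappa$ and $\rho$ thus both tend to $p$ as $r\to\infty$. $\square$

### C.2 The upper bound of Theorem 1

Fix $w$, and let $q\to\infty$ through odd primes. Define a network $B'$ whose genes $(x,a)$ and TFs $(y,b)$ range over $\mathbb F_q^6\times\Lambda^2\mathbb F_q^6$, with an edge when $a-b=x\wedge y$. Each side has $q^{21}$ vertices, all of degree $q^6$.

A walk with first coordinates $x,y,x',y'$ closes exactly when $(x-x')\wedge(y-y')=0$. So $\kappa(B')$ is the probability that two uniform vectors of $\mathbb F_q^6$ are linearly dependent, which is $(1+o(1))q^{-5}$.

Let $\mathcal Q$ be the set of alternating forms of rank four, viewed as functionals on $\Lambda^2\mathbb F_q^6$. There are $(1+o(1))q^8$ choices of radical and $(1+o(1))q^6$ nondegenerate alternating forms on the quotient. Hence $|\mathcal Q|=(1+o(1))q^{14}$. For a nontrivial additive character $\psi$, put

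$$M_Q\big((x,a),(y,b)\big)=q^{-2}\psi\big(Q(a-b-x\wedge y)\big),\qquad M'=\frac1{|\mathcal Q|}\sum_{Q\in\mathcal Q}M_Q.$$

With $x,y$ taken modulo the radical, $q^{-2}\psi(-Q(x\wedge y))$ is a unitary matrix of order $q^4$. So $M_Q$ is a matrix of inner products of complex unit vectors, and its real part lies in $\Gamma$. The matrix $M'$ is real because $\mathcal Q=-\mathcal Q$, and therefore $M'\in\Gamma$.

On every edge, $M'$ equals $q^{-2}$. Summation over $a$ shows that the matrices $M_Q$ are pairwise orthogonal. Thus

$$\frac{\|M'\|_F^2}{e(B')}=\frac{q^{38}}{|\mathcal Q|\,q^{27}}=(1+o(1))q^{-3}.$$

Now take $R$ from C.1 with $p=2/(wq)$ and $r>q^2$. Let $B=B'\otimes R$, with weight $w$ on every edge, and let $M=M'\otimes\mathbf J\in\Gamma$. The bi-fan coefficient is multiplicative under tensor products, so (12) gives $\kappa(B)=(2+o(1))/(wq^6)$. Moreover,

$$g(M)=2wq^{-2}-(w-1)q^{-4}-(1+o(1))\frac{q^{-3}}p=\left(\tfrac32+o(1)\right)wq^{-2}.$$

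This equals $(1+o(1))\cdot\frac32(w^4\kappa/2)^{1/3}$. $\square$

### C.3 The exponents in Theorem 2

Let $B$ be $d$-regular with girth at least $d^2$, and use unit weights. The factorization $B=BI$ gives $\gamma_2(B)\le\sqrt d$, and $g(B)=1$.

Modules with fewer than $d^2$ vertices induce forests, so together they contain at most $n+m=2e/d$ edges. Any other module has a side of size at least $d^2/2$, so its density is at most $2/d$. Every modular $Z$ therefore satisfies

$$\langle B,Z\rangle\le\frac2d(e+|Z|).$$

This proves that the factor $\gamma^{-2}$ is optimal. Since $B/\sqrt d\in\Gamma$ has gain at least $d^{-1/2}$, the same example shows that the exponent of $g(M)$ at $\gamma=w=1$ cannot be smaller than 2. $\square$

### C.4 The factor in Theorem 3

Take a cubic graph with $\nu$ vertices and girth at least $6w+6$. Replace each edge by a path of length $k=2\lceil w^{1/5}\rceil$. The resulting network is bipartite, has $O(\nu k)$ vertices, and has $\nu/2$ more edges than vertices. Give every edge weight $w$.

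**Modular matrices have large loss.** Consider a module with sides $s\le s'$ and $s+s'\ge6w+6$. It contains at most $3s$ edges and at least $s(s'-3)\ge3ws$ non-edges. Deleting it therefore does not increase the loss. The modules left after all such deletions induce forests, so they miss at least $\nu/2$ edges. Hence $L(Z)\ge w\nu/2$ for every modular $Z$.

**CF has small loss.** For each vertex $v$, let $f_v(u)=\max\{0,k-\operatorname{dist}(u,v)\}$, using graph distance, and take $f_v/\|f_v\|$ as the feature of $v$. There are vertices at every distance from $0$ to $k/2$, so $\|f_v\|^2\gtrsim k^3$. Balls of radius $2k$ have $O(k)$ vertices, so adjacent vertices satisfy $\|f_v-f_{v'}\|^2\lesssim k$.

Adjacent features are thus at distance $O(1/k)$, and each edge has loss $O(w/k^4)=O(k)$. Each feature has a nonzero dot product with only $O(k)$ others, so the non-edges cost $O(k)$ per vertex. The total loss is $O(\nu k^2)=O(\nu w^{2/5})$.

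The ratio of the two losses is $\Omega(w^{3/5})$, which completes the proof of Theorem 3. $\square$
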